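\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{tm}{Theorem}[section]
\newtheorem{df}[tm]{Definition}
\newtheorem{lm}[tm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[tm]{Example}
\newtheorem{re}[tm]{Remark}

\newcommand{\X}{\mathbf X}
\newcommand{\Z}{\mathbf Z}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\cc}{\mathbf c}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\Sa}{\mathbf S}
\newcommand{\Om}{\mathbf\Omega}
\newcommand{\R}{\mathbb R}
\newcommand{\law}{\operatorname{law}}

\title{A Short Proof of McDiarmid-Type Inequalities\\ for Graph-Dependent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability bounds in learning theory rest on McDiarmid's inequality, which requires independent samples. Zhang, Liu, Wang and Wang extended the inequality to samples with a dependency graph, at a cost measured by the forest complexity of the graph. The existing proofs construct a coupling at every step of a martingale. We prove the same theorem, with the same constants, by a short induction from Hoeffding's lemma. The key fact is that, after conditioning on a leaf of a dependency forest, the remaining forest is a dependency graph of the remaining variables. The same induction also gives a bound in terms of tree decompositions, which is never weaker and is polynomially stronger for some graphs.
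\end{abstract}

\section{Introduction}

Generalization theory compares the error of a learned model on its training data with its error on new data. The comparison is usually made with a concentration inequality, and the classical inequalities need independent data. For data collected along a street, over time or on a network, independence often fails. We may still know which groups of examples are independent of each other, and a dependency graph records this knowledge.

For sums of graph-dependent variables, Janson~\cite{janson} obtained a Hoeffding-type inequality governed by the fractional chromatic number. The stability theory of Bousquet and Elisseeff~\cite{be} needs more, namely concentration of general Lipschitz functions, as in McDiarmid's inequality~\cite{mcd}. Paulin~\cite[Example 2.14]{paulin} derived such a bound for $m$-dependent sequences from Marton couplings. Zhang, Liu, Wang and Wang~\cite{zlww} proved one for every dependency forest, and extended it to all graphs through the notion of forest complexity. Their theorem is the subject of this paper.

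The proof in~\cite{zlww} roots each tree, sorts its vertices and reveals the variables in that order. At a general step, it proves a conditional independence lemma about the subtree below the current vertex. It then constructs a coupling of two conditional laws, verifies the marginals and bounds the martingale difference. McDiarmid's martingale lemma completes the argument (see Lemmas A.1--A.4 there). The later proof by Zhang~\cite[Lemmas 3.1--3.4]{zhang} has the same steps, and the survey of Zhang and Amini~\cite{survey} outlines it and refers to~\cite{zhang} for the details. We know of no other proof.

Is it necessary to analyze a general step? For independent variables it is not. Fixing one variable leaves the others independent, so McDiarmid's inequality has a familiar proof by induction on the number of variables (see~\cite[Chapter 1]{ledoux}). Under graph-dependence, the obstacle is that conditioning can create new dependencies.

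In this paper, we use the fact that \emph{conditioning on a leaf creates none}. Only the first step then has to be analyzed, and there ordinary independence suffices. This removes the sorting of the vertices, the lemma on subtrees, the coupling and the appeal to the martingale lemma. The fact itself is a special case of the global Markov property of bi-directed graphs, known in graphical modeling~\cite{richardson}, \cite[Section 2]{dr}. We prove the case we need in a few lines. Our contribution is its use for concentration. The forest and forest-complexity inequalities, and the grouping argument that leads from one to the other, are due to~\cite{zlww}.

Section 2 fixes the notation. Section 3 states the inequalities for forests and for general graphs, explains the induction and gives examples. Section 4 recovers the stability bound of~\cite{zlww}, and Section 5 concludes. The complete proof of the main theorem consists of Subsections~\ref{pf:forest} and~\ref{pf:main}.

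\section{Preliminaries}

This section collects the notation and the two standard tools that we use.

Let $V$ be a finite set, let $\Omega_i$ be a Polish space for each $i\in V$, and let $\X=(X_i)_{i\in V}$ be a random vector in $\Om=\prod_{i\in V}\Omega_i$. For $I\subseteq V$, write $\X_I=(X_i)_{i\in I}$, which is a constant if $I$ is empty. For $\cc\in[0,\infty)^V$, write $c(I)=\sum_{i\in I}c_i$.

\begin{df}[$\cc$-Lipschitz]
A Borel function $f:\Om\to\R$ is $\cc$-Lipschitz if
\[
|f(\x)-f(\x')|\le c(\{i: x_i\ne x_i'\})\qquad\text{for all }\x,\x'\in\Om .
\]
\end{df}

Such a function is bounded, so all expectations below exist. If $\cc=0$ then $f$ is constant, and we read our tail bounds as $0$.

The first tool is conditioning. For random elements $U,W$ of Polish spaces, the conditional law $\law(U\mid W=a)$ exists as a probability kernel, and it is unique up to a null set of values $a$~\cite[Chapter 6]{kallenberg}. The second tool is the following inequality for a single random variable.

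\begin{lm}[Hoeffding's lemma~\cite{hoeffding}]\label{hoeffding}
If a random variable $H$ lies almost surely in an interval of length $b$, then $\E[e^{s(H-\E H)}]\le e^{s^2b^2/8}$ for all real $s$.
\end{lm}

\section{McDiarmid Concentration by Conditioning on a Leaf}

We treat forests first and then general graphs. Two sets of vertices are called \emph{non-adjacent} if they are disjoint and no edge joins them.

\begin{df}[Dependency Graphs]
A graph $G$ on $V$ is a dependency graph of $\X$ if $\X_I$ and $\X_J$ are independent whenever $I,J\subseteq V$ are non-adjacent.
\end{df}

\subsection{McDiarmid Concentration for Forests}

For a forest $G$ whose components are the trees $T_1,\ldots,T_k$, put
\[
D(G)=\sum_{\langle i,j\rangle\in E(G)}(c_i+c_j)^2+\sum_{l=1}^k\ \min_{i\in V(T_l)}c_i^2 .
\]

\begin{tm}[{\cite[Theorems 3.2 and 3.3]{zlww}}]\label{forest}
Let $f$ be $\cc$-Lipschitz, and let the forest $G$ be a dependency graph of $\X$. Then for every $t>0$,
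\[
\PP\big(f(\X)-\E[f(\X)]\ge t\big)\le\exp\left(-\frac{2t^2}{D(G)}\right).
\]
\end{tm}

The proof rests on two observations about a leaf $v$ with neighbor $p$. First, $G-v$ remains a dependency graph once $X_v$ is given, because of any two non-adjacent sets one must miss $p$. Second, $\E[f(\X)\mid X_v]$ lies in an interval of length $c_v+c_p$, because up to that error $f(\X)$ is a function of variables independent of $X_v$. Hoeffding's lemma then accounts for the edge $\langle v,p\rangle$, and induction accounts for the rest of the forest. The proof is written out in Subsection~\ref{pf:forest}.

\begin{re}
Unrolled, the induction reveals children before parents and charges $(c_v+c_p)^2$ for each edge, as the martingale of~\cite{zlww} does. This is why the constants agree. The saving is that every step is the first step of a smaller instance, so the variables already revealed never have to be tracked.
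\end{re}

\subsection{McDiarmid Concentration for Arbitrary Graphs}

A general graph is handled by merging its vertices until a forest is left.

\begin{df}[Forest Approximation and Forest Complexity~\cite{zlww}]
A forest approximation of $G$ is a forest $F$ together with a map $\phi:V(G)\to V(F)$ that sends the ends of every edge to equal or adjacent vertices. Let $T_1,\ldots,T_k$ be the trees of $F$, let $n_u=|\phi^{-1}(u)|$, and put
\[
\lambda_{(\phi,F)}=\sum_{\langle u,w\rangle\in E(F)}(n_u+n_w)^2+\sum_{l=1}^k\ \min_{u\in V(T_l)}n_u^2 .
\]
The forest complexity $\Lambda(G)$ is the least value of $\lambda_{(\phi,F)}$ over all forest approximations of $G$.
\end{df}

We can now state the main theorem.

\begin{tm}[{\cite[Theorem 3.6]{zlww}}]\label{main}
Let $f$ be $\cc$-Lipschitz, and let $G$ be any dependency graph of $\X$. Then for every $t>0$,
\[
\PP\big(f(\X)-\E[f(\X)]\ge t\big)\le\exp\left(-\frac{2t^2}{\Lambda(G)\|\cc\|_\infty^2}\right).
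\]
\end{tm}

This is Theorem~\ref{forest} with each group $\X_{\phi^{-1}(u)}$ regarded as one variable; see Subsection~\ref{pf:main}.

The induction gives more than this. All it uses about a leaf is that the leaf and its neighbors lie in a clique. It therefore runs along any tree decomposition.

\begin{df}[Tree Decomposition~\cite{rs}]
A tree decomposition of $G$ is a family of sets $B_u\subseteq V(G)$, called bags, indexed by the nodes of a finite tree. Every edge of $G$ must lie in a bag, and for every vertex $i$ the nodes $u$ with $i\in B_u$ must form a nonempty subtree.
\end{df}

\begin{tm}\label{td}
Let $f$ be $\cc$-Lipschitz, and let $(B_u)$ be a tree decomposition of a dependency graph of $\X$. Then for every $t>0$,
\[
\PP\big(f(\X)-\E[f(\X)]\ge t\big)\le\exp\left(-\frac{2t^2}{\sum_u c(B_u)^2}\right).
\]
\end{tm}

This bound appears to be new. It is proved in Subsection~\ref{pf:td} and is not needed for Theorem~\ref{main}. To compare the two, take a forest approximation and root each tree at a vertex with smallest $n_u$. Give a root $u$ the bag $\phi^{-1}(u)$, give a vertex $u$ with parent $w$ the bag $\phi^{-1}(\{u,w\})$, and join the roots by a path. This tree decomposition has $\sum_u|B_u|^2=\lambda_{(\phi,F)}$, so Theorem~\ref{td} is never weaker.

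\subsection{Illustrations and Examples}

The first example shows why we condition on a leaf. The second separates Theorems~\ref{main} and~\ref{td}.

\begin{ex}[$G$ is a path]
Let $X_1,X_3$ be independent fair bits, and let $X_2=X_1+X_3\bmod 2$. The path with middle vertex $2$ is a dependency graph. Given $X_2$, the bits $X_1$ and $X_3$ determine each other, although they are not adjacent. So conditioning on an inner vertex can destroy the hypothesis.
\end{ex}

\begin{ex}[$G$ is a fan]
Join the vertex $n$ to every vertex of the path $1,\ldots,n-1$, where $n\ge16$, and let all $c_i=1$. The bags $\{i,i+1,n\}$ give the denominator $9(n-2)$ in Theorem~\ref{td}. In contrast, $\Lambda(G)\ge n^{3/2}$.

To see this, take any forest approximation, and let $u=\phi(n)$ and $m=n_u$. If $m>n/2$, then $\lambda_{(\phi,F)}\ge m^2\ge n^{3/2}$. Otherwise, let $s_1,\ldots,s_r$ be the sizes of the other nonempty preimages. Their vertices in $F$ are all adjacent to $u$, so no two of them are adjacent to each other. Deleting $\phi^{-1}(u)$ cuts the path into at most $m$ segments, and each segment therefore lies in one preimage. Hence $r\le m$, and
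\[
\lambda_{(\phi,F)}\ge\sum_{j=1}^r(m+s_j)^2\ge 2m(n-m)+\frac{(n-m)^2}{m}\ge\big(2(n-m)\big)^{3/2}\ge n^{3/2}.
\]
\end{ex}

\section{Generalization Bounds for Learning from Graph-Dependent Data}

For completeness, we recall the application for which Theorem~\ref{main} was designed. Let $\Sa=(z_1,\ldots,z_n)$ be a random sample from a Polish space, in which every $z_i$ has the same law $\mu$. Fix a learning algorithm. Let $\ell(\Sa,z)\in[0,M]$ be the loss at $z$ of the hypothesis learned from $\Sa$, and assume that $\ell$ is Borel. The generalization error and the empirical error are
\[
R(\Sa)=\int\ell(\Sa,z)\,d\mu(z),\qquad \widehat R(\Sa)=\frac1n\sum_{i=1}^n\ell(\Sa,z_i).
\]

\begin{df}[Uniform Stability~\cite{be}]
The algorithm is $\beta_j$-uniformly stable if deleting one example from any sample of size $j$ changes the loss at every point by at most $\beta_j$.
\end{df}

\begin{tm}[{\cite[Theorem 4.4]{zlww}}]\label{stab}
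Let $\Sa$ have a dependency graph $G$ of maximum degree $\Delta$. Let the algorithm be $\beta_j$-uniformly stable for all $j\le n$, and put $\beta_{n,\Delta}=\max_{0\le j\le\Delta}\beta_{n-j}$. Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(\Sa)\le\widehat R(\Sa)+2(\Delta+1)\beta_{n,\Delta}+\Big(4\beta_n+\frac Mn\Big)\sqrt{\frac{\Lambda(G)\ln(1/\delta)}2}.
\]
\end{tm}

One applies Theorem~\ref{main} to $R-\widehat R$ and bounds the mean by deleting neighborhoods. This deduction is that of~\cite{be,zlww}, and it is given in Appendix~\ref{pf:stab}.

\section{Conclusion and Future Work}

Forest-dependence survives conditioning on a leaf. Because of this, the inequalities of~\cite{zlww} follow from Hoeffding's lemma by the same induction as in the independent case. Our argument leaves two questions unanswered.
\begin{itemize}
\item For a tree on $n$ vertices with all $c_i=1$, the denominator in Theorem~\ref{forest} is $4n-3$, while Janson's denominator for sums is $2n$. Is the factor $4$ needed for general Lipschitz functions?
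\item For which graphs does the best tree decomposition in Theorem~\ref{td} give a denominator of the optimal order?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{janson}
Svante Janson.
\newblock Large deviations for sums of partly dependent random variables.
\newblock {\em Random Structures \& Algorithms}, 24(3):234--248, 2004.

\bibitem{be}
Olivier Bousquet and Andr\'e Elisseeff.
\newblock Stability and generalization.
\newblock {\em Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem{mcd}
Colin McDiarmid.
\newblock On the method of bounded differences.
\newblock In {\em Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{paulin}
Daniel Paulin.
\newblock Concentration inequalities for Markov chains by Marton couplings and spectral methods.
\newblock {\em Electronic Journal of Probability}, 20, 2015.

\bibitem{zlww}
Rui (Ray) Zhang, Xingwu Liu, Yuyi Wang, and Liwei Wang.
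\newblock McDiarmid-type inequalities for graph-dependent variables and stability bounds.
\newblock In {\em Advances in Neural Information Processing Systems 32}, 2019. arXiv:1909.02330.

\bibitem{zhang}
Rui-Ray Zhang.
\newblock When Janson meets McDiarmid: Bounded difference inequalities under graph-dependence.
\newblock {\em Statistics \& Probability Letters}, 2022. arXiv:2110.05374.

\bibitem{survey}
Rui-Ray Zhang and Massih-Reza Amini.
\newblock Generalization bounds for learning under graph-dependence: A survey.
\newblock {\em Machine Learning}, 2024. arXiv:2203.13534.

\bibitem{ledoux}
Michel Ledoux.
\newblock {\em The Concentration of Measure Phenomenon}.
\newblock American Mathematical Society, 2001.

\bibitem{richardson}
Thomas Richardson.
\newblock Markov properties for acyclic directed mixed graphs.
\newblock {\em Scandinavian Journal of Statistics}, 30(1):145--157, 2003.

\bibitem{dr}
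Mathias Drton and Thomas S. Richardson.
\newblock Binary models for marginal independence.
\newblock {\em Journal of the Royal Statistical Society, Series B}, 70(2):287--309, 2008. arXiv:0707.3794.

\bibitem{kallenberg}
Olav Kallenberg.
\newblock {\em Foundations of Modern Probability}, second edition.
\newblock Springer, 2002.

\bibitem{hoeffding}
Wassily Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{rs}
Neil Robertson and Paul D. Seymour.
\newblock Graph minors. II. Algorithmic aspects of tree-width.
\newblock {\em Journal of Algorithms}, 7(3):309--322, 1986.

\end{thebibliography}

\appendix
\section{Proofs for Section 3}

\subsection{Proof of Theorem~\ref{forest}}\label{pf:forest}

\begin{proof}
We show, for all $\X$ and $f$ as in the theorem and all $s>0$, that
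\begin{equation}\label{mgf}
\E\big[e^{s(f(\X)-\E[f(\X)])}\big]\le e^{s^2D(G)/8}.
\end{equation}
Markov's inequality with $s=4t/D(G)$ then gives the theorem.

We use induction on $|V|$. If $V$ is empty, $f$ is constant. Otherwise pick a tree of $G$. If it is a single vertex, call that vertex $v$. If not, take two of its leaves and let $v$ be one with the larger coefficient, so that deleting $v$ does not change the minimum over the tree. Let $B$ consist of $v$ and its neighbor, if it has one. In both cases
\[
D(G)=D(G-v)+c(B)^2 .
\]

\medskip\noindent\textbf{Claim 1.} \emph{For almost every $a$, the forest $G-v$ is a dependency graph of $\X_{V\setminus\{v\}}$ given $X_v=a$.}

Let $I,J$ be non-adjacent in $G-v$. Since $B$ is a clique, one of them, say $J$, misses $B$. Then $J$ and $I\cup\{v\}$ are non-adjacent in $G$, so $\X_J$ is independent of $(\X_I,X_v)$. Hence, for almost every $a$,
\[
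\law(\X_I,\X_J\mid X_v=a)=\law(\X_I\mid X_v=a)\otimes\law(\X_J).
\]
There are finitely many pairs $I,J$, so the claim follows.

\medskip\noindent\textbf{Claim 2.} \emph{The variable $H=\E[f(\X)\mid X_v]$ lies almost surely in an interval of length $c(B)$.}

Put $\Z=\X_{V\setminus B}$, and let $g(\z)$ be the essential infimum of $f(\X)$ given $\Z=\z$. (This function is Borel, since $g(\z)<r$ exactly when $\PP(f(\X)<r\mid\Z=\z)>0$.) Once the coordinates outside $B$ are fixed, $f$ varies by at most $c(B)$. So almost surely
\[
g(\Z)\le f(\X)\le g(\Z)+c(B).
\]
As $\Z$ is independent of $X_v$, conditioning on $X_v$ gives $\E[g(\Z)]\le H\le\E[g(\Z)]+c(B)$, which proves the claim.

\medskip
With $x_v=a$ fixed, $f$ is $(c_i)_{i\ne v}$-Lipschitz in the other coordinates. By Claim 1, the induction hypothesis applies to it under the conditional law, and gives
\[
\E\big[e^{s(f(\X)-H)}\,\big|\,X_v\big]\le e^{s^2D(G-v)/8}\quad\text{almost surely.}
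\]
Multiply by $e^{s(H-\E H)}$ and take expectations. Since $\E H=\E[f(\X)]$, Claim 2 and Lemma~\ref{hoeffding} yield
\[
\E\big[e^{s(f(\X)-\E[f(\X)])}\big]\le e^{s^2D(G-v)/8}\,e^{s^2c(B)^2/8}=e^{s^2D(G)/8}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{pf:main}

\begin{proof}
Take a forest approximation $(\phi,F)$ attaining $\Lambda(G)$ and, as in~\cite{zlww}, put $Y_u=\X_{\phi^{-1}(u)}$ for $u\in V(F)$. Non-adjacent sets of $F$ have non-adjacent preimages in $G$, so $F$ is a dependency graph of $(Y_u)$. As a function of these variables, $f$ is Lipschitz with coefficients $n_u\|\cc\|_\infty$. For these coefficients $D(F)=\Lambda(G)\|\cc\|_\infty^2$, and Theorem~\ref{forest} applies.
\end{proof}

Using the coefficients $c(\phi^{-1}(u))$ instead, for any forest approximation, gives the weighted form stated in~\cite[Lemma A.5]{zlww}.

\subsection{Proof of Theorem~\ref{td}}\label{pf:td}

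\begin{proof}
Adding edges to a dependency graph $G$ leaves it a dependency graph, so we may assume that every bag is a clique. We prove~\eqref{mgf} with $\sum_uc(B_u)^2$ in place of $D(G)$, by induction on the number of bags. For a single bag this is Lemma~\ref{hoeffding}, since $f$ varies by at most $c(V)$.

Otherwise, let $B$ be the bag at a leaf of the tree, let $B'$ be the bag at its neighbor, and put $A=B\setminus B'$. By the subtree condition, a vertex of $A$ lies in no other bag, so all its neighbors lie in the clique $B$. Since $B\setminus A\subseteq B'$, the other bags form a tree decomposition of $G-A$.

Of two non-adjacent sets $I,J$ in $G-A$, one, say $J$, misses $B$, and is thus non-adjacent to $I\cup A$. Also, $\X_{V\setminus B}$ is independent of $\X_A$. So Claims 1 and 2 hold, with the same proofs, for $\X_A$ and $G-A$ in place of $X_v$ and $G-v$. As before, the induction hypothesis given $\X_A$ contributes the terms of the other bags, and Lemma~\ref{hoeffding} applied to $\E[f(\X)\mid\X_A]$ contributes $c(B)^2$. Markov's inequality completes the proof.
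\end{proof}

\section{Proofs for Section 4}\label{pf:stab}

\begin{proof}[Proof of Theorem~\ref{stab}]
Replacing one example is a deletion followed by an insertion, so it changes the loss at any point by at most $2\beta_n$. It therefore changes $R$ by at most $2\beta_n$, and $\widehat R$ by at most $2\beta_n+M/n$. Thus $R-\widehat R$ is Lipschitz with all coefficients equal to $4\beta_n+M/n$. By Theorem~\ref{main}, it remains to show that $\E[R(\Sa)-\widehat R(\Sa)]\le2(\Delta+1)\beta_{n,\Delta}$.

Let $\Sa_i$ be the sample with $z_i$ and its neighbors deleted. This takes at most $\Delta+1$ deletions, so $|\ell(\Sa,z)-\ell(\Sa_i,z)|\le(\Delta+1)\beta_{n,\Delta}$ for all $z$. Since $z_i$ has law $\mu$ and is independent of $\Sa_i$, we have $\E[\ell(\Sa_i,z_i)]=\E[R(\Sa_i)]$. Hence $\E[R(\Sa)-\ell(\Sa,z_i)]\le2(\Delta+1)\beta_{n,\Delta}$, and we average over $i$.
\end{proof}

\end{document}
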